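# Distributed Embedding from Distance Ranges at a Rate Set by the Longest Path

Claude

*Autonomous unpublished manuscript*

***Abstract*—The MoDE embedding of Freris, Vlachos and Ajalloeian computes angles by solving a system of interval constraints on a graph in the least-squares sense. Its distributed solver is proved to reduce the error by a constant factor in $O(d_{\max}^2\eta^2)$ iterations, where $d_{\max}$ is the maximum degree and $\eta$ is an unspecified regularity constant. Restarted acceleration lowers this to $O(\sqrt{d_{\max}\eta})$. We give a deterministic distributed algorithm, with the same order of cost per iteration, that needs $O(h\log^2(2m/h))$ iterations for arbitrary intervals. Here $m$ is the number of edges and $h$ is the length of a longest path. We also determine the worst-case value of $\eta$ on every graph. It is at least $h^2/\pi^2$, so in the worst case a squared logarithm replaces the factor $\sqrt{d_{\max}}$ of accelerated methods. On every graph, our bound is optimal up to this squared logarithm within a class containing all these algorithms. On the complete graph with $n$ vertices it is $O(n\log^2 n)$, whereas every gradient method with preset coefficients needs $\Omega(n^{3/2})$ iterations.**

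***Index Terms*—Data Embedding, Distributed Optimization, Linear Convergence, Error Bounds**

## I. Introduction

Lossy compression leaves only lower and upper bounds on the distances between objects. The Multi-objective 2D Embedding (MoDE) [1] turns these bounds into intervals for angular differences along the edges of a data graph. It then fits the angles by a gradient method, the Distributed Angle Estimator (DAE). The main theorem of [1] bounds the number of iterations by $O(d_{\max}^2\eta^2\log(1/\epsilon))$. The constant $\eta$ is identified there only for exact distances, and its spectral characterization for intervals is left open.

General first-order theory already improves this bound. Regularity implies quadratic growth [2], under which the restarted fast gradient method needs $O(\sqrt{d_{\max}\eta}\log(1/\epsilon))$ iterations [3]. With Hoffman bounds for totally unimodular matrices, as in [4], this gives $O(n\sqrt{d_{\max}}\log(1/\epsilon))$ on $n$ points. These are the best earlier guarantees known to us for methods that, like DAE, update all points in parallel from their neighbors' values. In other models, convex flow problems have almost-linear-time centralized algorithms [5]. For linear costs there are also near-linear-time algorithms [6] and distributed algorithms built on Laplacian solvers [7].

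Our **contributions** are: (1) a distributed algorithm that halves a bound on the objective gap every $O(h\log^2(2m/h))$ iterations, independently of the degrees and the intervals; (2) as a consequence, a bound of $O(n\log^2(2K))$ iterations per halving on every $K$-nearest-neighbor graph; (3) an exact formula for the worst-case regularity constant, which also gives the true worst-case rate of DAE; and (4) lower bounds showing that the new rate is nearly optimal, and that preset step sizes and momentum cannot achieve it.

Our inner iteration uses Sherman's area-convex regularizer [8], in the form developed in [9], [10], together with the extrapolation of [11]. A recent broadcast algorithm [12] also runs a version of this regularizer distributedly, with an error that depends on the comparison point. These methods alone converge sublinearly. Scaling and conformal decomposition are classical tools of network optimization [13], [14], and were combined with gradient methods in [4]. The main new step here is a pair of sweeps over scales, one on flows and one on angles, whose errors telescope. This yields linear convergence with only $O(\log(2m/h))$ scales.

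### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\operatorname{dist}$ and $\operatorname{dist}_\infty$ for Euclidean and maximum-norm distance. As in [1], $(t)_\ell^u:=\min(\max(t,\ell),u)$. This operation, absolute values, and addition of a scalar act entrywise on vectors. We write $w\sqsubseteq v$ if each $w_e$ lies between $0$ and $v_e$. The convex conjugate of $\Phi$ is $\Phi^*$.

## II. Problem Formulation

The data graph $G$ has $n\ge2$ vertices, $m$ directed edges and no loops. We assume that it is connected, since components can be treated separately. Its incidence matrix satisfies $(A\theta)_e=\theta_j-\theta_i$ for $e=(i,j)$. Each edge has bounds $\ell_e\le u_e$. A missing bound is encoded as $\ell_e=-\infty$ or $u_e=+\infty$, and an edge missing both is called *void*. Define

$$\rho(t):=t-(t)_\ell^u,\qquad \Phi(t):=\tfrac12\|\rho(t)\|^2 .$$

The angles of MoDE solve

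$$\underset{\theta\in\mathbb R^n}{\text{minimize}}\quad f(\theta):=\Phi(A\theta). \tag{1}$$

The function $\Phi$ is convex and separable, with 1-Lipschitz gradient $\rho$. The set $\mathcal S$ of minimizers is non-empty, and $\|A\|^2\le2d_{\max}$ [1, Lemmas 2 and 3]. The optimal value $f^\star$ may be positive. DAE is gradient descent on $f$ from $0$ with step size $1/(2d_{\max})$.

**Definition 1** (Graph parameters). Let $h\le n-1$ be the largest number of edges on a simple path of $G$, ignoring directions. Let $\eta$ be the least constant such that $\operatorname{dist}(\theta;\mathcal S)\le\eta\|\nabla f(\theta)\|$ for all $\theta$. Let $\eta_G$ be the supremum of $\eta$ over all bounds $\ell\le u$.

**Cost of an iteration.** In one *round*, each vertex performs $O(1)$ operations per incident edge and then sends one real number to its neighbors. Operations are exact arithmetic, comparisons and square roots. An iteration of DAE is one round.

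## III. Algorithm

We maintain angles $\theta$ on the vertices and a *flow* $y$ on the edges. They are optimal when $y=\rho(A\theta)$ and $A^\top y=0$. We measure angles in $\|\cdot\|_\infty$ and flows in $\|\cdot\|_1$. For this pairing $A$ has norm 2 whatever the degrees, and an imbalance $A^\top y$ can be repaired along paths of at most $h$ edges.

Fix an integer $H$ with $h\le H\le m$; the choice $H=n-1$ is always valid. Set

$$c=2^{-10},\quad \kappa=\tfrac1{600},\quad J=\big\lceil\tfrac12\log_2(m/H)\big\rceil,\quad N=J+7,\quad T=1200HN/c .$$

For a current bound $\Delta>0$ on the objective gap, set

$$\beta=2^{-N}\sqrt{\Delta/m},\qquad R_j=2^{j-J}\sqrt{H\Delta},\qquad \delta_j=\frac{R_j}{4H}. \tag{2}$$

Note that $R_0\le H\sqrt{\Delta/m}$. For a flow $y$ and a slack $\delta\ge0$, define

$$g^{y,\delta}(t):=(0)_{\rho(t-\delta)-y}^{\rho(t+\delta)-y}. \tag{3}$$

Each *cycle* of Alg. 1 makes two sweeps. The upward sweep fixes the angles and balances the flow at increasing scales. The downward sweep fixes that flow and fits the angles to it with decreasing slack.

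---

**Algorithm 1** Multiscale Angle Estimator

**Input:** $A,\ell,u,H$; a positive bound $\Delta_0\ge f(0)-f^\star$; a tolerance $\epsilon$

1. $\theta\leftarrow0$; $\Delta\leftarrow\Delta_0$
2. **while** $nH\Delta>\epsilon^2$ **do**
   - set the parameters (2); $y\leftarrow\rho(A\theta)$
   - **for** $j=0,1,\dots,J+6$ **do** ▷ Upward sweep
     - $(\,\cdot\,,\bar y)\leftarrow\mathrm{Relax}(\rho,\theta,y,R_j)$
     - $y\leftarrow(\bar y)_{\rho(A\theta-2R_j)}^{\rho(A\theta+2R_j)}$
   - **for** $j=J,J-1,\dots,0$ **do** ▷ Downward sweep
     - $(\theta,\,\cdot\,)\leftarrow\mathrm{Relax}(g^{y,\delta_j},\theta,0,R_j)$
   - $\Delta\leftarrow\Delta/2$

**Output:** $\theta$

---

The subroutine keeps two positive weights on each edge. Their difference corrects the flow, and their sum controls the step sizes of the endpoints. The weights are updated by the factor $\mathcal E(a):=1+a+\frac34a^2$, a substitute for $e^a$.

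---

**Algorithm 2** $\mathrm{Relax}(g,x,y,R)$

**Input:** continuous non-decreasing edge functions $g_e$; angles $x$; a flow $y$; a radius $R$

1. $z^{-1}=z^0=0\in\mathbb R^n$; $p^0_{e,\pm}=\beta$ for every edge. Throughout, $M^k_i:=\sum_{e\ni i}(p^k_{e,+}+p^k_{e,-})$.
2. **for** $k=0,\dots,T-1$ **do**
   - $v^k=A(2z^k-z^{k-1})$ and $\sigma^k=s^k-s^{k-1}$, where $s_e^k:=\frac12\big((z_i^k)^2+(z_j^k)^2\big)$ for $e=(i,j)$
   - **for** each edge $e$ **do**
     - define $p_\pm(t):=p^k_{e,\pm}\,\mathcal E\big(\kappa(\pm(v_e^k-t)-\sigma_e^k)\big)$
     - let $t_e^{k+1}$ minimize $\big|g_e((Ax)_e+Rt)-y_e-p_+(t)+p_-(t)\big|$ over $t\in[-6,6]$
     - $p^{k+1}_{e,\pm}=p_\pm(t_e^{k+1})$; $\;y_e^{k+1}=y_e+p^{k+1}_{e,+}-p^{k+1}_{e,-}$
   - **for** each vertex $i$ **do**
     - $z_i^{k+1}=\Big(\big(M_i^kz_i^k-(A^\top y^{k+1})_i\big)/M_i^{k+1}\Big)_{-1}^{1}$
3. Let $\bar z,\bar t,\bar y$ be the averages of $z^k,t^k,y^k$ over $k=1,\dots,T$.

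**Output:** $(x+R\bar z,\ \bar y)$

---

Every argument of $\mathcal E$ has magnitude at most $13\kappa<1/6$. The expression inside the absolute value is therefore strictly increasing in $t$. In the calls made by Alg. 1 it is piecewise quadratic with $O(1)$ pieces, so $t_e^{k+1}$ costs $O(1)$ operations.

Both endpoints keep a copy of the $O(1)$ variables of an edge. Vertex $i$ then only has to send $z_i^{k+1}$, from which its neighbors can also track its angle. Thus each iteration is one round, and no global aggregation is needed once the input parameters are known.

**Theorem 1** (Convergence of Alg. 1). *For all bounds $\ell\le u$, a cycle of Alg. 1 takes $O(H\log^2(2m/H))$ rounds. After $k$ cycles,*

$$f(\theta)-f^\star\le2^{-k}\Delta_0,\qquad \operatorname{dist}_\infty(\theta;\mathcal S)\le\sqrt{2^{-k}H\Delta_0}.$$

*In particular, with $H=h$ the algorithm outputs a point with $\operatorname{dist}(\theta;\mathcal S)\le\epsilon$ after*

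$$O\!\left(h\,\log^2\frac{2m}{h}\;\log\Big(2+\frac{nh\Delta_0}{\epsilon^2}\Big)\right)$$

*rounds.*

All proofs are in the Appendix.

**Remark 1** (Choice of parameters). The finite bounds produced by MoDE lie in $[0,\pi]$, so $\Delta_0=m\pi^2/2$ is valid. A $K$-nearest-neighbor graph has $m\le Kn$. Taking $H=n-1$ then gives $O(n\log^2(2K))$ rounds per cycle, even if some points are neighbors of almost all others.

If a global gradient test is available, as it is for DAE, then $h$ need not be known. Try $H=1,2,4,\dots$, capped at $m$, each for $\lceil\log_2(4d_{\max}\Delta_0/\epsilon^2)\rceil$ cycles, and stop when $\|\nabla f\|\le\epsilon$. Since $\|\nabla f\|^2\le4d_{\max}(f-f^\star)$, the test succeeds once $H\ge h$. The cycle lengths tried sum to $O(h\log^2(2m/h))$.

## IV. Comparison with Gradient Methods

### A. The regularity constant

To compare Theorem 1 with bounds that involve $\eta$, we compute its worst-case value. The upper estimate below is the standard argument for Hoffman constants (cf. [15]), applied to (1). Let $\lambda_2(\mathcal T)$ be the smallest positive Laplacian eigenvalue of a tree $\mathcal T$.

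**Theorem 2** (Worst-case regularity). *With $\mathcal T$ ranging over the spanning trees of $G$,*

$$\eta_G=\max_{\mathcal T}\frac1{\lambda_2(\mathcal T)},\qquad \frac{(h+1)^2}{\pi^2}\le\eta_G\le\frac{nh}4 .$$

*Every DAE iteration multiplies $\operatorname{dist}^2(\theta;\mathcal S)$ by at most $1-1/(2d_{\max}\eta_G)$. For some bounds, every iteration multiplies $\operatorname{dist}(\theta;\mathcal S)$ by exactly this number.*

For $H=h$, a cycle of Alg. 1 therefore takes $O(\sqrt{\eta_G}\log^2(2m/h))$ rounds. It takes far fewer when $h\ll\sqrt{\eta_G}$. Table I gives examples.

**TABLE I.** Order of the guaranteed number of rounds per constant-factor error reduction, in the worst case over the bounds.

| Graph | Bound in [1] | DAE, by Theorem 2 | Restarted acceleration [3] | Alg. 1 |
|---|---|---|---|---|
| General | $d_{\max}^2\eta_G^2$ | $d_{\max}\eta_G$ | $\sqrt{d_{\max}\eta_G}$ | $h\log^2(2m/h)$ |
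| Cycle | $n^4$ | $n^2$ | $n$ | $n$ |
| Path joined to one hub | $n^6$ | $n^3$ | $n^{3/2}$ | $n$ |
| Complete graph | $n^6$ | $n^3$ | $n^{3/2}$ | $n\log^2n$ |
| Complete binary tree | $n^2$ | $n$ | $\sqrt n$ | $\log^3n$ |

**Remark 2** (Easy instances). For particular bounds, such as exact distances on an expander, $\eta$ can be far below $\eta_G$, and gradient methods are then faster than Alg. 1. One can run Alg. 1 alongside the method of [3], tuned to $\eta$, and keep the better output. This reaches objective gap $\epsilon\le\Delta_0/2$ in

$$O\big(\min\{h\log^2(2m/h),\ \sqrt{d_{\max}\eta}\}\,\log(\Delta_0/\epsilon)\big)$$

iterations.

### B. Lower bounds

Call a method started at $0$ *event-driven* if every vertex $i$ with $\partial_if(0)=0$ obeys the following rule. It keeps its angle at zero and sends only zeros until it has received, in an earlier round, a nonzero number across a non-void edge. DAE, its momentum variants and Alg. 1 are event-driven. Part (a) below adapts the classical chain argument [16].

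**Theorem 3** (Lower bounds).

*(a) On every graph $G$ there are bounds for which every event-driven method needs at least $h/4$ rounds to halve the initial objective gap.*

*(b) Let $G$ be a cycle with $n$ divisible by 8. Suppose each vertex initially knows only $G$, its incident bounds, and a bound $\Delta_0\ge f(0)-f^\star$. Every deterministic distributed algorithm needs at least $n/8$ rounds to guarantee a gap of at most $\Delta_0/32$, even with messages of unlimited size.*

*(c) Let $G$ be complete, with $n\ge4$. Consider a method*

$$\theta^{(0)}=0,\qquad\theta^{(i+1)}=\theta^{(i)}-\sum_{j\le i}\gamma_{ij}\nabla f(\theta^{(j)})$$

*whose coefficients do not depend on $\ell,u$. If $f(\theta^{(k)})-f^\star\le\frac14(f(0)-f^\star)$ for all bounds, then $k\ge n^{3/2}/(16\pi)$.*

By (a), the cycle length of Alg. 1 is optimal among event-driven methods up to a factor $O(\log^2(2m/h))$ on every graph. This factor is constant when $m=O(h)$. Part (c) covers heavy-ball, Nesterov and Chebyshev iterations with any preset restart schedule.

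## V. Conclusion

Up to a squared logarithm, the longest path of the data graph determines how many rounds an event-driven method needs to halve the MoDE objective gap in the worst case. The worst-case rate of DAE is instead determined by the maximum degree and the least connected spanning tree. Our results assume exact arithmetic, and the constants in Alg. 1 are large, so we make no claim about its practical speed. It remains open whether the factor $\log^2(2m/h)$ can be removed.

## VI. Appendix: Analysis

If $\Psi$ is convex and separable and $w\sqsubseteq b-a$, then

$$\Psi(a+w)+\Psi(b-w)\le\Psi(a)+\Psi(b). \tag{4}$$

Indeed, in each coordinate the two arguments on the left are convex combinations of $a_e$ and $b_e$ with interchanged weights.

**Lemma 4** (Paths).

*(i) For every $v\in\mathbb R^m$ there is $w\sqsubseteq v$ with $A^\top w=A^\top v$ and $\|w\|_1\le\frac h2\|A^\top v\|_1$.*

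*(ii) Let $I_e$ be closed intervals such that the system $(A\zeta)_e\in I_e$ is feasible. Given $\zeta^0$, put $\nu_e=\operatorname{dist}((A\zeta^0)_e;I_e)$. Then some solution $\zeta$ satisfies*

$$\|\zeta-\zeta^0\|_\infty\le\tfrac12\min\{h\|\nu\|_\infty,\ \sqrt h\|\nu\|\}.$$

*Proof.* (i) Decompose $v$ into cycle flows and simple path flows from sources to sinks, all agreeing in sign with $v$ [13]. Let $w$ be the sum of the path flows. Their values total $\frac12\|A^\top v\|_1$, and each path has at most $h$ edges.

(ii) For $e=(i,j)$, give the arc $i\to j$ length $\sup I_e-(A\zeta^0)_e$, and the arc $j\to i$ length $(A\zeta^0)_e-\inf I_e$. Both lengths are at least $-\nu_e$. Feasibility excludes negative cycles. Let $\xi_j$ be the least length of a path ending at $j$, allowing the trivial path. Then $\zeta^0+\xi$ is a solution. Moreover $-B\le\xi_j\le0$, where $B$ is the largest sum of $\nu_e$ along a simple path. Add $B/2$ to all coordinates, and note that $B\le\min\{h\|\nu\|_\infty,\sqrt h\|\nu\|\}$. □

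Define the Fenchel gap $\Gamma(t,y):=\Phi(t)+\Phi^*(y)-\langle t,y\rangle$. It is convex and separable in each argument.

**Lemma 5** (Properties). *We have $\Gamma(t,y)\ge\frac12\|y-\rho(t)\|^2$. The vector $y^\star=\rho(A\theta^\star)$ is the same for all $\theta^\star\in\mathcal S$, and $A^\top y^\star=0$. Furthermore,*

$$\Gamma(A\theta,y^\star)=f(\theta)-f^\star,\qquad\mathcal S=\{x:Ax-y^\star\in[\ell,u]\},$$

$$\operatorname{dist}_\infty(\theta;\mathcal S)\le\tfrac12\sqrt h\,\|\rho(A\theta)-y^\star\|\le\sqrt{h(f(\theta)-f^\star)}. \tag{5}$$

*Proof.* In $\Phi^*(y)\ge\langle y,t+s\rangle-\Phi(t+s)$, use $\Phi(t+s)\le\Phi(t)+\langle\rho(t),s\rangle+\frac12\|s\|^2$ with $s=y-\rho(t)$. This gives the first claim.

Fix one minimizer $\theta^\star$ and its vector $y^\star$. Then $A^\top y^\star=\nabla f(\theta^\star)=0$ and $\Gamma(A\theta^\star,y^\star)=0$, so $\Gamma(A\theta,y^\star)=f(\theta)-f^\star$. By the first claim, every minimizer $x$ has $\rho(Ax)=y^\star$, and hence $Ax-y^\star\in[\ell,u]$. Conversely, this inclusion gives $f(x)\le\frac12\|y^\star\|^2=f^\star$.

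Since $A\theta-\rho(A\theta)\in[\ell,u]$, the point $\theta$ violates the constraints defining $\mathcal S$ by at most $|\rho(A\theta)-y^\star|$ entrywise. Lemma 4(ii) and the first claim now give (5). □

**Lemma 6** (Guarantee of Alg. 2). *Let $X$ be a separable convex function with gradient $g$, and let $0<R\le R_{J+6}$. Define*

$$\Lambda(z,t;y'):=X(Ax+Rt)+R\langle y',Az-t\rangle .$$

*For all $z\in[-1,1]^n$, $t\in[-6,6]^m$ and $w\in\mathbb R^m$,*

$$\Lambda(\bar z,\bar t;y+w)-\Lambda(z,t;\bar y)\le \operatorname{err}_R(w):=\frac{cR}H\|w\|_1+\frac cN\big(2\Delta+\|w\|^2\big). \tag{6}$$

*Proof.* Regard $M^k$ as a diagonal matrix, and put

$$w^k=p^k_+-p^k_-,\quad\mu^k=p^k_++p^k_-,\quad d^k=A(z^k-z^{k-1}),\quad Z_k=\sum_iM_i^k(z_i^{k+1}-z_i^k)^2,$$

with $Z_{-1}=0$. The choice of $t^{k+1}$ gives $\langle g(Ax+Rt^{k+1})-y^{k+1},t-t^{k+1}\rangle\ge0$. By convexity of $X$,

$$\Lambda(z^{k+1},t^{k+1};y+w)-\Lambda(z,t;y^{k+1})\le R\,C_k, \tag{7}$$

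where

$$C_k:=\langle y^{k+1},A(z^{k+1}-z)\rangle+\langle w-w^{k+1},Az^{k+1}-t^{k+1}\rangle .$$

*Vertex step.* The clipping rule gives $\langle M^{k+1}z^{k+1}-M^kz^k+A^\top y^{k+1},z-z^{k+1}\rangle\ge0$. Expanding squares gives $\langle M^kz^k,z^{k+1}-z^k\rangle=\langle\mu^k,\sigma^{k+1}\rangle-\frac12Z_k$. Hence the first term of $C_k$ is at most

$$\langle M^{k+1}z^{k+1},z-z^{k+1}\rangle-\langle M^kz^k,z-z^k\rangle+\langle\mu^k,\sigma^{k+1}\rangle-\tfrac12Z_k. \tag{8}$$

*Edge step.* For $|a|\le1/6$ we have

$$e^a\le\mathcal E(a)\le2,\qquad(1-a)\mathcal E(a)\le1-a^2/8,\qquad|\mathcal E(a)-1|\le2|a|.$$

For $q\ge0$ and $p>0$, let $D(q,p)=q\ln(q/p)-q+p\ge0$, with $0\ln0=0$. For $p'=p\,\mathcal E(a)$, the first two properties imply

$$a(q-p')\le D(q,p)-D(q,p')-pa^2/8 .$$

Apply this with $q_{e,\pm}=\max(\pm w_e,0)$ and $a^k_{e,\pm}=\kappa(\pm(v_e^k-t_e^{k+1})-\sigma_e^k)$. Write $D_k=\sum_{e,\pm}D(q_{e,\pm},p^k_{e,\pm})$ and $Q_k=\sum_{e,\pm}p^k_{e,\pm}(a^k_{e,\pm})^2$. Summing gives

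$$\langle w-w^{k+1},v^k-t^{k+1}\rangle\le\frac{D_k-D_{k+1}}\kappa-\frac{Q_k}{8\kappa}+\langle\sigma^k,|w|-\mu^{k+1}\rangle. \tag{9}$$

*Telescoping.* Define

$$U_k:=\frac{D_k}\kappa-\langle M^kz^k,z-z^k\rangle-\langle w-w^k,d^k\rangle-\langle\mu^k,\sigma^k\rangle-\langle|w|,s^{k-1}\rangle .$$

Since $Az^{k+1}=v^k+d^{k+1}-d^k$, inequalities (8) and (9) yield

$$C_k\le U_k-U_{k+1}-\frac{Z_k}2-\frac{Q_k}{8\kappa}+\langle\mu^k-\mu^{k+1},\sigma^k+\sigma^{k+1}\rangle+\langle w^{k+1}-w^k,d^k\rangle. \tag{10}$$

For $e=(i,j)$, let $\xi_e^k=|z_i^k-z_i^{k-1}|+|z_j^k-z_j^{k-1}|$. This bounds both $|d_e^k|$ and $|\sigma_e^k|$. We also have

$$\sum_e\mu_e^k(\xi_e^{k+1})^2\le2Z_k,\qquad\sum_e\mu_e^k(\xi_e^k)^2\le4Z_{k-1}.$$

The second bound uses $\mu^k\le2\mu^{k-1}$ for $k\ge1$, and $\xi^0=0$. The last two terms of (10) therefore total at most

$$\sum_{e,\pm}2p^k_{e,\pm}|a^k_{e,\pm}|(2\xi_e^k+\xi_e^{k+1})\le\frac{Q_k}{8\kappa}+8\kappa\sum_e\mu_e^k(2\xi_e^k+\xi_e^{k+1})^2\le\frac{Q_k}{8\kappa}+256\kappa Z_{k-1}+32\kappa Z_k .$$

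As $288\kappa<1/2$, summing (10) gives $\sum_{k<T}C_k\le U_0-U_T$.

*End terms.* We have $U_0=D_0/\kappa$. The bounds $\sum_iM_i^k=2\|\mu^k\|_1$, $|d^k_e|\le4$, $|\sigma_e^k|\le1$ and $0\le s_e^k\le1$ give

$$-U_T\le-D_T/\kappa+9\|\mu^T\|_1+5\|w\|_1 .$$

From $D(q,p/2)\ge0$ we get $p\le2D(q,p)+2q$. Thus $\|\mu^T\|_1\le2D_T+2\|w\|_1$, and so $-U_T\le23\|w\|_1$. Since $D_0=2m\beta-\|w\|_1+\sum_e|w_e|\ln(|w_e|/\beta)$ and $\ln r\le2N+4^{-N}r$ for $r>0$,

$$\sum_{k<T}C_k\le600\Big(2m\beta+\sum_e|w_e|\ln\frac{|w_e|}\beta\Big)\le600\Big(2N\|w\|_1+2^{-N}\sqrt{m/\Delta}\,\big(2\Delta+\|w\|^2\big)\Big).$$

Now average (7), using that $\Lambda$ is convex in $(z,t)$ and affine in $y'$. The bound (6) follows from $600R/T=cR/(2HN)$ and $R\le2^NR_0\le2^NH\sqrt{\Delta/m}$. □

In the next two lemmas, $\theta$ is the vector at the start of a cycle, and we assume $f(\theta)-f^\star\le\Delta$. By (5), we can fix $\theta^\star\in\mathcal S$ with $\|\theta-\theta^\star\|_\infty\le R_J$.

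**Lemma 7** (Upward sweep). *The flow $y$ at the end of the upward sweep satisfies*

$$\Gamma(A\theta^\star,y)\le20c\Delta,\qquad\|A^\top y\|_1\le\frac{\Delta}{32R_J}.$$

*Proof.* Put $\tau=A\theta$, and define

$$P_R(y'):=\Gamma(\tau,y')+R\|A^\top y'\|_1,\qquad V(R):=\min_{y'}P_R(y').$$

The minimum is attained because $P_R$ is closed and, by Lemma 5, coercive. The function $V$ is concave and non-decreasing. Testing with $y^\star$ shows that $0\le V\le f(\theta)-f^\star\le\Delta$.

Let $y_j$ be the flow after stage $j$, with $y_{-1}=\rho(\tau)$, and put $\alpha_j=P_{R_j}(y_j)$. We first show that, for every $w$,

$$\alpha_j\le P_{R_j}(y_{j-1}+w)+\operatorname{err}_{R_j}(w). \tag{11}$$

Apply Lemma 6 with $X=\Phi$. Fenchel's inequality gives $\Lambda(\bar z,\bar t;y')\ge\Phi(\tau)-P_{R_j}(y')$ for all $y'$. Take $z=-\operatorname{sign}(A^\top y_j)$. By the clipping step, we can choose $t\in[-2,2]^m$ with $\rho(\tau+R_jt)=y_j$, and with $t_e=\pm2$ whenever $\pm(\bar y-y_j)_e>0$. Then $\langle\bar y-y_j,Az-t\rangle\le0$, so

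$$\Lambda(z,t;\bar y)\le\Lambda(z,t;y_j)=\Phi(\tau)-P_{R_j}(y_j).$$

This proves (11).

For $j=0$, let $y_{-1}+w$ minimize $P_{R_0}$. Lemma 5 gives $\|w\|^2\le2\Delta$, hence $\|w\|_1\le\sqrt{2m\Delta}$. Therefore

$$\alpha_0\le V(R_0)+2c\Delta+4c\Delta/N. \tag{12}$$

For $j\ge1$, suppose inductively that $\alpha_{j-1}\le2\Delta$. Let $\tilde y$ minimize $P_{(1+c)R_j}$, and obtain $w$ by applying Lemma 4(i) to $\tilde y-y_{j-1}$. Lemmas 5 and 4 give

$$\|w\|^2\le4\Gamma(\tau,\tilde y)+4\Gamma(\tau,y_{j-1})\le12\Delta,$$

$$\frac{cR_j}H\|w\|_1\le cR_j\|A^\top\tilde y\|_1+cR_{j-1}\|A^\top y_{j-1}\|_1 .$$

We have $A^\top(y_{j-1}+w)=A^\top\tilde y$ and $A^\top(\tilde y-w)=A^\top y_{j-1}$. Applying (4) to $\Gamma(\tau,\cdot)$, we obtain

$$P_{R_j}(y_{j-1}+w)+\frac{cR_j}H\|w\|_1+P_{(1-c)R_{j-1}}(\tilde y-w)\le\alpha_{j-1}+V((1+c)R_j).$$

Together with (11), this yields

$$\alpha_j\le\alpha_{j-1}+V((1+c)R_j)-V((1-c)R_{j-1})+14c\Delta/N. \tag{13}$$

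By concavity,

$$V((1+c)R_i)-V((1-c)R_i)\le4c\big(V(R_i)-V(R_i/2)\big).$$

The right-hand sides telescope to at most $4c\Delta$. There are $N$ stages, so summing (12) and (13) gives

$$\alpha_j\le f(\theta)-f^\star+20c\Delta\le2\Delta .$$

This closes the induction.

For $y=y_{J+6}$, the bound on $\|A^\top y\|_1$ follows from $R_{J+6}=64R_J$. Finally,

$$\Gamma(A\theta^\star,y)=\Gamma(\tau,y)+\langle A^\top y,\theta-\theta^\star\rangle-(f(\theta)-f^\star)\le\alpha_{J+6}-(f(\theta)-f^\star)\le20c\Delta.\qquad\square$$

**Lemma 8** (Downward sweep). *The vector $\theta^+$ at the end of the cycle satisfies $f(\theta^+)-f^\star\le\Delta/2$.*

*Proof.* Let $y$ be the flow of Lemma 7, and define

$$\Psi(t):=\Gamma(t,y),\qquad\Psi_\delta(t):=\min_{\|t'-t\|_\infty\le\delta}\Psi(t'),\qquad W(\delta):=\inf_x\Psi_\delta(Ax).$$

The function $\Psi_\delta$ is non-negative, separable and convex, with conjugate $\Psi^*+\delta\|\cdot\|_1$. Minimizing in each coordinate shows that its gradient is (3), which is 1-Lipschitz. Non-negativity then implies $\|\nabla\Psi_\delta\|^2\le2\Psi_\delta$. By Lemma 7, $0\le W(\delta)\le20c\Delta$.

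Let $x_j$ be the angles after stage $j$, so that $x_{J+1}=\theta$ and $x_0=\theta^+$. Put $b_j=\Psi_{2\delta_j}(Ax_j)$. Apply Lemma 6 with $X=\Psi_{\delta_j}$, input flow $0$, and $w=\nabla\Psi_{2\delta_j}(Ax_j)$. Fenchel's inequality gives

$$\Lambda(\bar z,\bar t;w)\ge\langle w,Ax_j\rangle-\Psi^*(w)-\delta_j\|w\|_1=b_j+\delta_j\|w\|_1 .$$

Take $t=Az$ in (6), and use $cR_j/H\le\delta_j$ and $\|w\|^2\le2b_j$. We obtain

$$b_j\le\Psi_{\delta_j}(Ax')+\frac{2c}N(\Delta+b_j)\quad\text{whenever }\|x'-x_{j+1}\|_\infty\le R_j. \tag{14}$$

For $j=J$ we take $x'=\theta^\star$, which makes the first term at most $20c\Delta$.

For $j<J$, fix any $\tilde x\in\mathbb R^n$. Choose $t$ and $\tilde t$ such that

$$\Psi(t)=b_{j+1},\quad\|t-Ax_{j+1}\|_\infty\le4\delta_j,\qquad\Psi(\tilde t)=\Psi_{\delta_j}(A\tilde x),\quad\|\tilde t-A\tilde x\|_\infty\le\delta_j .$$

The system $A\zeta\sqsubseteq\tilde t-t$ has the solution $0$, and $\tilde x-x_{j+1}$ violates each of its constraints by at most $5\delta_j$. By Lemma 4(ii), it has a solution $\zeta$ within $\frac52H\delta_j\le R_j$ of $\tilde x-x_{j+1}$ in the maximum norm. Thus $x'=\tilde x-\zeta$ is admissible in (14). Using the point $x_{j+1}+\zeta$ to bound $W(4\delta_j)$, and then (4), we get

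$$\Psi_{\delta_j}(Ax')+W(4\delta_j)\le\Psi(\tilde t-A\zeta)+\Psi(t+A\zeta)\le\Psi_{\delta_j}(A\tilde x)+b_{j+1}.$$

Substitute this in (14) and take the infimum over $\tilde x$:

$$b_j\le b_{j+1}+W(\delta_j)-W(\delta_{j+2})+\frac{2c}N(\Delta+b_j).$$

Over any range of consecutive stages, the $W$ terms telescope to at most $40c\Delta$. Hence $b=\max_jb_j$ satisfies $b\le60c\Delta+2c(\Delta+b)$, and so $b\le64c\Delta=\Delta/16$.

It remains to remove the slack. Smoothness and $\|\nabla\Psi\|^2\le2\Psi$ give $\Psi(t+s)\le2\Psi(t)+\|s\|^2$. Therefore

$$\Psi(Ax_0)\le2b_0+m(2\delta_0)^2\le\Delta/8+\Delta/4 .$$

Also $\|x_0-\theta^\star\|_\infty\le R_J+\sum_{j=0}^JR_j\le3R_J$. By Lemma 7,

$$f(x_0)-f^\star=\Psi(Ax_0)-\Psi(A\theta^\star)+\langle A^\top y,x_0-\theta^\star\rangle\le\frac{3\Delta}8+\frac{3\Delta}{32}<\frac\Delta2.\qquad\square$$

**Proof of Theorem 1.** Lemma 8 and induction give the bound on the objective gap, and (5) gives the bound on $\operatorname{dist}_\infty$. At termination, $\operatorname{dist}^2(\theta;\mathcal S)\le nH\Delta\le\epsilon^2$. A cycle makes $2J+8$ calls of $T$ rounds each, for a total of $O(HN^2)=O(H\log^2(2m/H))$ rounds. □

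**Proof of Theorem 2.** Let $\lambda=\min_{\mathcal T}\lambda_2(\mathcal T)$, and let $A_{\mathcal T}$ consist of the rows of $A$ indexed by $\mathcal T$. Then $\lambda_2(\mathcal T)$ is the least eigenvalue of $A_{\mathcal T}A_{\mathcal T}^\top$.

Fix $\theta$, put $r=\rho(A\theta)$, and let $\theta^\star$ be the Euclidean projection of $\theta$ onto $\mathcal S$. By Lemma 5, $\theta-\theta^\star=A^\top\nu$ for some $\nu$ in the normal cone of $[\ell,u]$ at $A\theta^\star-y^\star$. By Carathéodory's theorem for cones, $\nu$ can be chosen with support on linearly independent rows. These rows form a forest, which extends to a spanning tree. Hence $\|\theta-\theta^\star\|^2\ge\lambda\|\nu\|^2$. Since $A\theta-r\in[\ell,u]$,

$$\|\theta-\theta^\star\|^2=\langle\nu,A\theta-A\theta^\star\rangle\le\langle\nu,r-y^\star\rangle .$$

Each $\rho_e$ is non-decreasing and 1-Lipschitz, so we conclude that

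$$\lambda\|\theta-\theta^\star\|^2\le\|r-y^\star\|^2\le\langle\nabla f(\theta),\theta-\theta^\star\rangle. \tag{15}$$

Thus $\eta_G\le1/\lambda$. Using (5) in place of the first inequality in (15) gives $\eta_G\le nh/4$.

Let $\gamma=1/(2d_{\max})$. Since $\nabla f(\theta)=A^\top(r-y^\star)$ and $\|A\|^2\le1/\gamma$, (15) also gives

$$\|\theta-\gamma\nabla f(\theta)-\theta^\star\|^2\le\|\theta-\theta^\star\|^2-\gamma\|r-y^\star\|^2\le(1-\gamma\lambda)\|\theta-\theta^\star\|^2 .$$

For equality, take a tree attaining $\lambda$ and a corresponding Laplacian eigenvector $v$. Set $\ell_e=u_e=(Av)_e$ on the tree, and make the other edges void. Then $\operatorname{dist}(0;\mathcal S)=\|v\|$ and $\nabla f(0)=-\lambda v$, so $\eta_G=1/\lambda$. The DAE iterates on this instance satisfy $\theta^{(k)}-v=-(1-\gamma\lambda)^kv$.

Finally, extend a longest path $\mathcal P$ to a spanning tree $\mathcal T$. The matrix $A_{\mathcal P}A_{\mathcal P}^\top$ is a principal submatrix of $A_{\mathcal T}A_{\mathcal T}^\top$. Therefore $\lambda\le4\sin^2\frac\pi{2(h+1)}\le\frac{\pi^2}{(h+1)^2}$. □

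**Proof of Theorem 3.** Reversing an edge and negating its interval leaves $f$ unchanged, so we may choose the edge directions.

(a) Direct a longest path consistently, set $\ell_e=u_e=1$ on it, and make the other edges void. Then $f(0)=h/2$ and $f^\star=0$, and $\nabla f(0)$ is supported on the two ends of the path. After $k$ rounds, at least $h-2k$ path edges still have both endpoints at zero. Hence $f\ge(h-2k)/2$, and halving the gap requires $k\ge h/4$.

We also verify that Alg. 1 is event-driven. Consider a vertex $i$ with $\partial_if(0)=0$ that has received only zeros across its non-void edges. By induction on the rounds, Alg. 2 selects $t_e^{k+1}=0$ on those edges and $t_e^{k+1}=v_e^k$ on its void edges. In both cases $p_{e,+}=p_{e,-}$ is preserved. The incident flows in Alg. 2 thus remain $\rho_e(0)$ during upward sweeps and $0$ during downward sweeps. Consequently $(A^\top y^{k+1})_i=0$, and $z_i$ stays zero.

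(b) Direct the cycle consistently. In the first instance, set $\ell_e=u_e=1$ everywhere; the gap at $\theta$ is $\frac12\|A\theta\|^2$. In the second, change these values to $-1$ on $n/2$ consecutive edges; now $f^\star=0$. The bound $\Delta_0=n/2$ is valid for both.

After $k\le n/8-1$ rounds, at least $n/2-2k-2\ge n/4$ unchanged edges have endpoints that cannot distinguish the two instances. Such an edge, with output difference $t$, contributes $\frac12t^2+\frac12(t-1)^2\ge\frac14$ to the sum of the two gaps. One of the gaps is therefore at least $n/32=\Delta_0/16$.

(c) Put $r=\lceil n/2\rceil$ and $B=n-r+4$. For an integer $0\le s\le n-r$, take a path on $r$ vertices and join all of them to $s$ further vertices. Each non-constant Laplacian eigenvector of the path, extended by zeros, is a Laplacian eigenvector $v$ of this subgraph. The corresponding eigenvalues are

$$\lambda=s+4\sin^2\frac{\pi i}{2r},\qquad1\le i<r. \tag{16}$$

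Set $\ell_e=u_e=(Av)_e$ on the subgraph, and make the other edges void. (Sufficiently wide finite intervals give the same first $k$ iterates.) Then $\theta^{(k)}-v=-p(\lambda)v$, where $p$ is a polynomial of degree at most $k$, with $p(0)=1$, that depends only on the coefficients of the method. The assumed guarantee forces $|p(\lambda)|\le\frac12$ at all the points (16).

The intervals $[s,s+4]$ cover $[0,B]$. On each of them write

$$\lambda=s+4\sin^2(\varphi/2)=B\sin^2(\omega/2),\qquad\varphi,\omega\in[0,\pi].$$

One of $\lambda$ and $B-\lambda$ is at least $B/2$, so

$$\Big(\frac{d\omega}{d\varphi}\Big)^2=\frac{\lambda-s}{\lambda}\cdot\frac{s+4-\lambda}{B-\lambda}\le\frac8B .$$

Every $\omega\in[0,\pi]$ is therefore within $\frac\pi r\sqrt{8/B}\le8\pi n^{-3/2}$ of a value corresponding to (16).

The function $q(\omega)=p(B\sin^2(\omega/2))$ is an even trigonometric polynomial of degree at most $k$, and $\|q\|_\infty\ge q(0)=1$. Bernstein's inequality $\|q'\|_\infty\le k\|q\|_\infty$ gives

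$$\|q\|_\infty\le\tfrac12+8\pi n^{-3/2}k\,\|q\|_\infty .$$

Hence $k\ge n^{3/2}/(16\pi)$. □
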